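# $L_p$-RATES OF NORMAL APPROXIMATION FOR MULTIVARIATE $L$-ESTIMATES IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## Summary

The multivariate $L$-functional is $T(F)=\int J\cdot Q_F\,d\mu$, where $Q_F$ is the optimal transport quantile map from the uniform law $\mu$ on a convex body to a law $F$ on $\mathbb R^d$. We bound the $L_p$ distance, $1\le p\le\infty$, between the standard normal distribution function and that of an estimate of $T(F)$, standardized by its own mean and variance. The law $F$ must have bounded support and satisfy a nondegeneracy condition, but no smoothness is required.

For Lipschitz $J$, the estimate obtained by averaging $T$ over Dirichlet$(\alpha)$ weightings of the sample attains the optimal rate $n^{-1/2}$ when $0<\alpha<1$. For $\alpha=1$, which extends the classical $L$-statistic with exact scores, we obtain $n^{-1/2}\log n$. For $T(F_n)$ itself we obtain $n^{-1/6}$, under further smoothness and boundary conditions on $J$. None of these exponents depends on $d$.

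*AMS 2020 subject classification:* Primary 60F05; Secondary 62G30, 49Q22.

*Key words and phrases:* $L_p$-rates, statistical functions, $L$-estimates, optimal transport.

## 1. Introduction and two portmanteau theorems

Let $X_1,\dots,X_n$, $n\ge2$, be independent with common law $F$ and empirical law $F_n$. Boos and Serfling [2] proved the Berry–Esseen rate $n^{-1/2}$ for a statistical function $T(F_n)$ having a quadratic von Mises expansion with a remainder of order $n^{-1}$. Ahmad [1] carried this rate over to the $L_p$ norms. The main example in both papers is $T(F)=\int_0^1J(u)F^{-1}(u)\,du$. Here smoothness of $J$ makes smoothness of $F$ unnecessary; see Chen and Shao [6] for Lipschitz $J$.

We ask whether this remains so in $\mathbb R^d$. Let $\mu$ be uniform on a convex body $\Omega$ with $0$ in its interior. By Brenier's theorem there is an a.e. unique gradient of a convex function, $Q_F=\nabla\varphi_F$, which carries $\mu$ to $F$. This is the Monge–Kantorovich quantile function [7]. For $J:\Omega\to\mathbb R^d$ put

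$$T(F)=\int_\Omega J(u)\cdot Q_F(u)\,\mu(du).\tag{1.1}$$

Polynomial $J$ give the multivariate $L$-moments of Decurninge [8]. The choice $J(u)=u$ gives the quadratic transport cost, up to second moments and a factor.

For the cost, del Barrio and Loubes [9] proved asymptotic normality about the mean in every dimension, and Feng [11] studies the fluctuations of the uniform matching cost on the torus for $d\ge5$. For other weights, Sadhu, Goldfeld and Kato [17] treat finitely supported $F$. González-Sanz, Mordant and Sheng [12] obtain normal limits for weighted averages of the empirical potential when $d=2,3$, and Kono [15] proves central limit theorems for further transport functionals. We know of no rate of normal approximation for (1.1) with general $J$ and $F$ when $d\ge2$.

The method of [1] and [2] meets two obstacles. The bias can be of order $n^{-2/d}$ (Remark 2.2). Also, the formal quadratic kernel of the cost is a Green function, whose singularity $|x-y|^{2-d}$ is not square integrable for $d\ge4$. We therefore make no expansion, and bound the *operator norm* of the matrix of second differences.

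Besides $T(F_n)$ we consider

$$T_{n,\alpha}=E\Big[T\Big(\sum_iw_i\delta_{X_i}\Big/\sum_iw_i\Big)\,\Big|\,X_1,\dots,X_n\Big],\qquad0<\alpha\le1,\tag{1.2}$$

where the $w_i$ are independent Gamma$(\alpha)$ variables, independent of the sample. Thus $T_{n,1}$ is the posterior mean under Rubin's Bayesian bootstrap [16]. When $d=1$ it equals $n^{-1}\sum_iE\{J(U_{(i)})\}X_{(i)}$, where the $U_{(i)}$ are the order statistics of $n$ observations from $\mu$. This is the $L$-statistic with exact scores. Our main result, Theorem 2.1, gives rates for both kinds of estimate when $F$ has bounded support. It rests on two general theorems, which we prove first.

For a statistic $Y$ let $G_Y$ be the distribution function of $(Y-EY)/(\operatorname{Var}Y)^{1/2}$, and put
$$\Delta_p(Y)=\|G_Y-\Phi\|_p,\qquad1\le p\le\infty .$$
A *family* $V$ assigns to each $S\subset[n]=\{1,\dots,n\}$ a bounded statistic $V(S)$ depending only on the $X_i$, $i\in S$. For distinct $i,j\in S$ put
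$$D_i^S(V)=V(S)-V(S\setminus i),\qquad H_{ij}^S(V)=D_i^S(V)-D_i^{S\setminus j}(V),\qquad H^S_{ii}(V)=0 .$$
The matrix $H^S$ is symmetric. We omit $S$ when $S=[n]$. The Euclidean norm is $|\cdot|$.

**THEOREM 1.1.** *Let $K>0$, $\lambda\ge1$ and $\varepsilon\ge0$. Suppose that two families $V$, $U$ satisfy, almost surely and for all $i,j$,*

$$|D_i(V)|\le K,\qquad|D_i(U)|\le K,\qquad|D(V-U)|\le\varepsilon K\sqrt n,\tag{1.3}$$

$$\|H(U)\|_{\rm op}\le\lambda K,\qquad\sum_iH_{ij}(U)^2\le\lambda K^2.\tag{1.4}$$

*If $\sigma^2=n^{-1}\operatorname{Var}V>0$, then, with an absolute constant $C$,*

$$\Delta_p(V)\le C(K/\sigma)^3(\lambda n^{-1/2}+\varepsilon),\qquad1\le p\le\infty .$$

PROOF. We use the Efron–Stein inequality in the form $\operatorname{Var}Y\le\sum_jE(Y-Y_j)^2$, valid whenever $Y_j$ does not depend on $X_j$. In particular $\sigma\le K$.

*Step 1: a covariance identity.* Let $X'$ be an independent copy of $X=(X_1,\dots,X_n)$, and let $e_1,\dots,e_n$ be independent Bernoulli$(q)$ variables. Put $X_i^q=X_i$ if $e_i=1$ and $X_i^q=X_i'$ otherwise. Let $\xi_i=(e_i-q)/\{q(1-q)\}$. For a random vector $Y=Y(X)$ in $\mathbb R^n$ define
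$$\widehat Y_i=\int_0^1E[\xi_iY_i(X^q)\mid X]\,dq .$$
Since $E|\xi_i|=2$ and $\int_0^1(E\xi_i^2)^{1/2}dq=\pi$,

$$|\widehat Y_i|\le2\operatorname{ess\,sup}|Y_i|,\qquad|\widehat Y|\le\pi\operatorname{ess\,sup}|Y|.\tag{1.5}$$

Write $D=D(V)$ and $a=a(V)=\widehat D$. The statistic $V([n]\setminus i)$, evaluated at $X^q$, does not involve $e_i$. Hence
$$\sum_ia_i=\int_0^1\frac d{dq}E[V(X^q)\mid X]\,dq=V-EV .$$
Given the $X_j$, $j\ne i$, the vector $X^q$ is independent of $e_i$, so $E[a_i\mid X_j,\,j\ne i]=0$. Therefore, for Lipschitz $f$,

$$E(V-EV)f(V)=\sum_iE\,a_i\{f(V)-f(V-D_i)\}.\tag{1.6}$$

In particular $\Gamma(V)=a(V)\cdot D(V)$ has mean $n\sigma^2$.

*Step 2: concentration of $\Gamma$.* In this step $a$, $D$ and $H$ refer to $U$. Let $B$ be the matrix obtained by applying the hat operation to each column of $H$. The variable
$$\Gamma_j=\sum_{i\ne j}(a_i-B_{ij})(D_i-H_{ij})$$
does not depend on $X_j$, and
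$$\Gamma(U)-\Gamma_j=a_jD_j+(Ha)_j+(B^{\mathsf T}D)_j-\sum_iB_{ij}H_{ij}.$$
For a fixed vector $y$ we have $B^{\mathsf T}y=\int_0^1E[H(X^q)(\xi_iy_i)_i\mid X]\,dq$, so that $\|B\|_{\rm op}\le\pi\lambda K$. By (1.4) and (1.5), $|\sum_iB_{ij}H_{ij}|\le\pi\lambda K^2$. The Efron–Stein inequality now gives
$$\{\operatorname{Var}\Gamma(U)\}^{1/2}\le(4+2\pi)\lambda K^2\sqrt n.$$
Also $|\Gamma(V)-\Gamma(U)|\le(\pi+2)\varepsilon K^2n$ by (1.3) and (1.5). Hence

$$\eta:=E\,|1-\Gamma(V)/(n\sigma^2)|\le C(K/\sigma)^2(\lambda n^{-1/2}+\varepsilon).\tag{1.7}$$

*Step 3: Stein's equation.* Let $W=(V-EV)/(\sigma\sqrt n)$ and $\beta=K/(\sigma\sqrt n)$, and let $Z$ be standard normal. Let $f$ be the usual solution of $f'(x)-xf(x)=k(x)-Ek(Z)$. By (1.6),

$$|Ek(W)-Ek(Z)|\le\eta\|f'\|_\infty+2n\beta^2E\sup_{|t|\le\beta}|f'(W+t)-f'(W)|.\tag{1.8}$$

We use the bounds of [5, Lemma 2.4]. If $k$ is 1-Lipschitz, then $\|f'\|_\infty\le1$ and $\|f''\|_\infty\le2$. This gives $\Delta_1\le\eta+4n\beta^3$.

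Next let $k$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\gamma,\infty)$, and be linear in between. Then $\|f\|_\infty\le2$ and $\|f'\|_\infty\le2$. By the differential equation, the supremum in (1.8) is at most
$$2\beta(|W|+1)+(\beta/\gamma)\,1\{z-\beta\le W\le z+\gamma+\beta\}.$$
Consequently
$$\Delta_\infty\le\gamma+2\eta+8n\beta^3+2n\beta^3\gamma^{-1}(\gamma+2\beta+2\Delta_\infty).$$
Take $\gamma=8n\beta^3$, which is at least $8\beta$. Then $\Delta_\infty\le C(\eta+n\beta^3)$. Finally $n\beta^3=(K/\sigma)^3n^{-1/2}$ and, as in [1], $\Delta_p^p\le\Delta_\infty^{p-1}\Delta_1$. ∎

Now let $T$ be any functional of finitely supported laws such that $T(\sum m_i\delta_{x_i})$ is measurable in the $x_i$ and continuous in $m$ on the closed simplex. For $\theta\in\mathbb R^k$ put
$$L(\theta)=\log\sum_ie^{\theta_i},\qquad m_i(\theta)=e^{\theta_i-L(\theta)}.$$
Call $T$ *$K$-tame* if, for every $k$ and all $x_1,\dots,x_k$, both functions

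$$\theta\mapsto KL(\theta)\pm T\Big(\sum_im_i(\theta)\delta_{x_i}\Big)\tag{1.9}$$

are convex and nondecreasing in each coordinate. This says that the influence function is bounded by $K$, and that the second derivative along an exponential tilt is bounded by $K$ times the Fisher information.

**THEOREM 1.2.** *Let $T$ be $K$-tame and let $\sigma_n^2=n\operatorname{Var}T_{n,\alpha}>0$. Then, for $1\le p\le\infty$,*

$$\Delta_p(T_{n,\alpha})\le C_\alpha(K/\sigma_n)^3\times\begin{cases}n^{-1/2},&0<\alpha<1,\\ n^{-1/2}\log n,&\alpha=1,\end{cases}\tag{1.10}$$

*where $C_\alpha$ depends only on $\alpha$.*

PROOF. As a function of $\theta$, $T$ is semiconvex and semiconcave, so it has a Lipschitz gradient. Moreover $|\partial_iT|\le Km_i$, and $|g\cdot\nabla^2T\,g|\le K\sum m_ig_i^2$ almost everywhere. By the first bound, $T$ varies by at most $2K$ along any segment of laws. After subtracting a constant we may thus assume $|T|\le2K$.

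For $w\in[0,\infty)^n$ put
$$v(w)=\Big(\sum_iw_i\Big)\,T\Big(\sum_iw_i\delta_{X_i}\Big/\sum_iw_i\Big),\qquad v(0)=0.$$
Writing $v=e^LT$ with $\theta_i=\log w_i$ and differentiating, we find

$$|\partial_iv|\le3K,\qquad|y\cdot\nabla^2v\,y|\le8K\sum_iy_i^2/w_i\quad\text{a.e.}\tag{1.11}$$

So the matrix $\Theta_{ij}=(w_iw_j)^{1/2}\partial_i\partial_jv$ has operator norm at most $8K$.

Let $E_w$ denote expectation over the Gamma weights, and set $V(S)=E_wv(w1_S)$. The sum of the weights is independent of the normalized weights, so $V=\alpha nT_{n,\alpha}$. Let $f_\alpha$ be the density of $w_1$ and put $r(t)=P(w_1>t)/\{tf_\alpha(t)\}$. By Fubini's theorem,

$$D_i(V)=E_w[w_ir(w_i)\,\partial_iv(w)],\qquad E\,w_1r(w_1)=\alpha .\tag{1.12}$$

Hence $|D_i(V)|\le3K$.

For $i\ne j$, $H_{ij}(V)$ is the mean of the mixed difference of $v$ over $[0,w_i]\times[0,w_j]$. Replace the two lower endpoints by $w_i\wedge n^{-1}$ and $w_j\wedge n^{-1}$. This changes each entry by at most $12K/n$, and so changes the matrix by at most $12K$ in operator norm. The new off-diagonal entries are
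$$H'_{ij}=E_w[\omega_i\omega_j\Theta_{ij}],\qquad\omega_i=w_i^{1/2}r(w_i)1\{w_i>1/n\}.$$
We have $E\omega_1\le2Ew_1^{1/2}\le2$, and
$$\ell_n:=E\omega_1^2=\int_{1/n}^\infty\frac{P(w_1>t)^2}{tf_\alpha(t)}\,dt .$$
The integrand is of order $t^{-\alpha}$ at zero and decays exponentially at infinity. Thus $\ell_n$ is bounded if $\alpha<1$, and is $O(\log n)$ if $\alpha=1$.

The off-diagonal part of $\Theta$ has norm at most $16K$, so $\|H'\|_{\rm op}\le16K\ell_n$. For a unit vector $y$, independence of the weights gives
$$\Big|\sum_{i\ne j}y_iH'_{ij}\Big|\le8K\,E\omega_j\,E\Big(\sum_{i\ne j}y_i^2\omega_i^2\Big)^{1/2}\le16K\ell_n^{1/2}.$$
Apply Theorem 1.1 with $U=V$, $\varepsilon=0$, $\lambda=C(1+\ell_n)$, and $3K$ in place of $K$. ∎

*Remark 1.1.* The use of the operator norm of a Hessian in Stein's method is due to Chatterjee [4], and (1.6) is a variant of his covariance identity in [3]. The hypotheses of Theorem 1.1 involve only the deletion of observations, never their replacement. This is what makes them verifiable below.

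## 2. Application to multivariate $L$-estimates

From now on $T$ is given by (1.1), $F$ has bounded support, and
$$b=\operatorname{diam}\Omega\cdot\operatorname{diam}(\operatorname{supp}F).$$
Let $\mathbf n$ be the outer unit normal of $\Omega$. We consider two conditions on the weight function.

CONDITION A: $J$ is Lipschitz on $\Omega$.

Under Condition A, fix $M$ such that $|\operatorname{div}J|\le M$ a.e. in $\Omega$ and $|J\cdot\mathbf n|\le M\,u\cdot\mathbf n$ a.e. on $\partial\Omega$.

CONDITION B: $J$ is Lipschitz, $\operatorname{div}J$ is the difference of two convex Lipschitz functions, and $J\cdot\mathbf n=c\,u\cdot\mathbf n$ a.e. on $\partial\Omega$ for some constant $c$.

Condition B holds for every smooth $J$ vanishing near $\partial\Omega$, which corresponds to smooth trimming. It also holds for every smooth radial weight $J(u)=j(|u|^2)u$ on a ball centred at $0$.

For bounded $g$ with $\int g\,dF=0$ and $\int g^2dF=1$, let $F_t=(1+tg)F$. Define
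$$\sigma(J,F)=\sup_g\,\limsup_{t\to0}\frac{|T(F_t)-T(F)|}{|t|}.$$
For $d=1$ this is the usual asymptotic standard deviation.

**THEOREM 2.1.** *Let $d\ge1$, let $F$ be any law on $\mathbb R^d$ with bounded support, and let $1\le p\le\infty$. Write $\sigma_n^2$ for $n$ times the variance of the estimate in question, assumed positive in (i) and (ii).*

*(i) Under Condition A, the bound (1.10) holds for $T_{n,\alpha}$ with $K=19(d+1)Mb$.*

*(ii) Under Condition B, with $C$ depending only on $\Omega$ and $J$,*
$$\Delta_p(T(F_n))\le C(b/\sigma_n)^3n^{-1/6}.$$

*(iii) In both cases $\liminf\sigma_n\ge\sigma(J,F)$. Hence, if $\sigma(J,F)>0$, the distance is $O(n^{-1/2})$ for $T_{n,\alpha}$ with $\alpha<1$, is $O(n^{-1/2}\log n)$ for $T_{n,1}$, and under Condition B is $O(n^{-1/6})$ for $T(F_n)$.*

PROOF. Translating $F$ changes $T$ by a constant, so assume $0\in\operatorname{supp}F$. All laws $G$ below are carried by $\operatorname{supp}F$. On this class, weak convergence of $G$ implies convergence of $Q_G$ in $L_1(\mu)$ [18, Corollary 5.23]. In particular $T$ is bounded and weakly continuous.

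Normalize the potentials by $\int\varphi_G\,d\mu=0$. Let $R(\rho,G)$ be the maximum of $E(U\cdot X)$ over couplings of $U\sim\rho$ and $X\sim G$.

(i) Let $G_\theta=\sum m_i(\theta)\delta_{x_i}$. It is shown in the appendix that, for every $u\in\Omega$,

$$18bL(\theta)+\varphi_{G_\theta}(u)\quad\text{and}\quad bL(\theta)-R(\mu,G_\theta)\quad\text{are convex and nondecreasing in }\theta.\tag{2.1}$$

Let $dS$ be surface measure on $\partial\Omega$, and put
$$\kappa=|\Omega|^{-1}(u\cdot\mathbf n)\,dS,\qquad\nu=|\Omega|^{-1}(J\cdot\mathbf n)\,dS-(\operatorname{div}J)\mu .$$
By the divergence theorem, $\kappa$ has mass $d$, $\nu$ has mass $0$, and
$$T(G)=\int\varphi_G\,d\nu,\qquad R(\mu,G)=\int u\cdot\nabla\varphi_G\,d\mu=\int\varphi_G\,d(\mu+\kappa).$$
The measures $\nu^\pm=M(\mu+\kappa)\pm\nu$ are nonnegative and have mass $(d+1)M$. Now
$$KL\pm T=\int(18bL+\varphi_{G_\theta})\,d\nu^\pm+M\{bL-R(\mu,G_\theta)\}+dMbL .$$
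Each term on the right is convex and nondecreasing. So $T$ is $K$-tame, and Theorem 1.2 applies.

(ii) We approximate $T$ by difference quotients of transport costs with respect to the reference law. Let $F_S$ be the empirical law of the subsample $S$. Put $V_\rho(S)=|S|\,R(\rho,F_S)$ and $V(S)=|S|\,T(F_S)$, both being $0$ for $S=\emptyset$.

Let $h$ be concave and Lipschitz, with $|h|\le1$ and $\int h\,d\mu=0$. Let $\rho_s=(1+sh)\mu$ for $0\le s\le1/4$. The appendix proves that, for every $S$ and $i\in S$,

$$\sum_{j\in S}|H_{ij}^S(V_{\rho_s})|\le(6d+32)b,\tag{2.2}$$

$$|D_i^S(V_\mu)|\le2b,\qquad|D_i^S(V_{\rho_s}-V_\mu)|\le Cbs.\tag{2.3}$$

It also proves that for each finitely supported $G$ there is a number $a(G)$, independent of $s$, such that

$$\Big|R(\rho_s,G)-R(\mu,G)-s\int\varphi_Gh\,d\mu-a(G)s^2\Big|\le Cbs^3.\tag{2.4}$$

The field $J-cu$ is tangent to $\partial\Omega$. By Condition B we may therefore write $-\operatorname{div}(J-cu)=A(h_1-h_2)$, where $A$ is a constant and $h_1,h_2$ have the properties required of $h$. Then
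$$T(G)=cR(\mu,G)+A\int\varphi_G(h_1-h_2)\,d\mu .$$
For $0<s\le1/8$ let $U_s^{(k)}=(4V_{\rho_s}-V_{\rho_{2s}}-3V_\mu)/(2s)$, formed with $h=h_k$. Put $U_s=cV_\mu+A(U_s^{(1)}-U_s^{(2)})$. The quadratic terms in (2.4) cancel. Hence, for all $S$ and $i\in S$, with $C$ now depending on $\Omega$ and $J$,

$$|V(S)-U_s(S)|\le Cbns^2,\qquad|D_i^S(U_s)|\le Cb,\qquad\sum_{j\in S}|H_{ij}^S(U_s)|\le Cb/s.\tag{2.5}$$

We next show, by an argument modelled on Landau's inequality between derivatives, that

$$|D(V-U_s)|\le Cb\sqrt{ns}.\tag{2.6}$$

Fix the sample and let $Y=U_s-U_{s/2}$. Choose $\ell=Cb/s$ so that it bounds all the $|D_i(Y)|$ and the absolute row sums of all the matrices $H^S(Y)$. For $z\in[0,1]^n$ put $y(z)=E\,Y(S_z)$, where the random set $S_z$ contains each $i$ independently with probability $z_i$. Then $\nabla y(\mathbf 1)=D(Y)$, $\partial_i^2y=0$, and for $i\ne j$
$$\partial_i\partial_jy(z)=(z_iz_j)^{-1}E\big[H_{ij}^{S_z}(Y)\,1\{i,j\in S_z\}\big].$$
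Thus $\|\nabla^2y\|_{\rm op}\le4\ell$ on $[1/2,1]^n$. Let $D_+$ be the coordinatewise positive part of $D(Y)$. By (2.5) and Taylor's formula,
$$Cbns^2\ge y(\mathbf 1)-y\big(\mathbf 1-D_+/(4\ell)\big)\ge|D_+|^2/(8\ell).$$
The same argument applies to $-Y$, so $|D(Y)|^2\le Cb^2ns$. Summing the norms over $s,s/2,s/4,\dots$ gives (2.6), because $U_s\to V$ as $s\to0$.

The same convergence gives $|D_i(V)|\le Cb$. By (2.5), the entries of $H(U_s)$ are bounded by $Cb$ and its absolute row sums by $Cb/s$. Hence Theorem 1.1 applies to $V$ and $U_s$ with $K=Cb$, $\lambda=C/s$ and $\varepsilon=C\sqrt s$. Take $s=n^{-1/3}/8$.

(iii) Fix $g$ as in the definition of $\sigma(J,F)$, and put $\underline\sigma=\liminf\sigma_n$. Constants may now depend on $F$, $J$ and $g$, and $t$ is small.

Consider first $T_{n,\alpha}$, in the notation of the proof of Theorem 1.2. By (1.12),
$$\Big|\sum_iE\,g(X_i)w_ir(w_i)\partial_iv(w)\Big|=\Big|\operatorname{Cov}\Big(V,\sum_ig(X_i)\Big)\Big|\le\alpha n\sigma_n .$$
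Given $\tau>0$, choose a bounded $\tilde r$ with $Ew_1\tilde r(w_1)=\alpha$ and $Ew_1|r(w_1)-\tilde r(w_1)|\le\tau$. Put $w_i^t=w_i\{1+tg(X_i)\tilde r(w_i)\}$. By (1.11),
$$|Ev(w^t)-Ev(w)|\le|t|(\alpha n\sigma_n+Cn\tau)+C_\tau nt^2 .$$
The law of large numbers, weak continuity and the bound $|v(w)|\le2K\sum w_i$ give $Ev(w^t)/(\alpha n)\to T(F_t)$. Hence
$$|T(F_t)-T(F)|\le|t|(\underline\sigma+C\tau/\alpha)+C_\tau t^2/\alpha.$$
Divide by $|t|$, let $t\to0$, and then let $\tau\to0$.

For $T(F_n)$, let $E_t$ denote expectation under $F_t$, and put $\vartheta(t)=n^{-1}E_tU_s$ and $g_t=g/(1+tg)$. Differentiating the product density, and using $\int g\,dF=0$, we get
$$\vartheta'(0)=n^{-1}\operatorname{Cov}\Big(U_s,\sum_ig(X_i)\Big),\qquad\vartheta''(t)=n^{-1}\sum_{i\ne j}E_t\,g_t(X_i)g_t(X_j)H_{ij}(U_s).$$
By (2.6) and the Efron–Stein inequality, $|\vartheta'(0)|\le\sigma_n+C\sqrt s$. By (2.5), $|\vartheta''|\le C/s$ and $|\vartheta(t)-E_tT(F_n)|\le Cs^2$. Since $E_tT(F_n)\to T(F_t)$,
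$$|T(F_t)-T(F)|\le|t|(\underline\sigma+C\sqrt s)+Ct^2/s+Cs^2 .$$
Take $s=|t|^{2/3}$, divide by $|t|$, and let $t\to0$. ∎

*Remark 2.1.* The condition $\sigma(J,F)>0$ is easy to check when $J$ is Lipschitz and $J\cdot\mathbf n=0$ on $\partial\Omega$. For $U\sim\mu$ we prove in the appendix that

$$\sigma(J,F)>0\quad\text{unless}\quad E[\operatorname{div}J(U)\mid Q_F(U)]=0\ \text{a.s.}\tag{2.7}$$

If $F$ has a density, $Q_F$ is invertible almost everywhere. The only exception is then $\operatorname{div}J=0$, in which case $T$ vanishes identically.

*Remark 2.2.* The exponent $1/2$ cannot be improved, since a constant $J$ makes every estimate above a sample mean. Nor can the centring at the mean be replaced by centring at $T(F)$ in all dimensions. Take $J(u)=u$ and $F=\mu$. The bias of each estimate is then minus one half of an expected squared Wasserstein distance from $\mu$ to a law with at most $n$ atoms. Such a squared distance is at least a positive constant times $n^{-2/d}$.

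*Remark 2.3.* The series rates considered in [1] follow. If $\sigma(J,F)>0$, then $\sum n^{-1+\delta/2}\Delta_p$, summed over large $n$, converges for $0\le\delta<1$ in case (i) and for $0\le\delta<1/3$ in case (ii).

*Remark 2.4.* We have not obtained the rate $n^{-1/2}$ for $T(F_n)$ with general $J$, and do not know whether it holds. For $J(u)=u$ the proof gives it, because one may take $U_s=V$. We also leave open the removal of the logarithm at $\alpha=1$, and the case of unbounded support.

## Appendix

Let $\rho$ be a law on $\Omega$ with a positive, concave, Lipschitz density, also written $\rho$. Let $x_1,\dots,x_k$ be distinct points of $\operatorname{supp}F$. For a vector of prices $\psi\in\mathbb R^k$ put
$$\varphi_\psi(u)=\max_l(u\cdot x_l-\psi_l),\qquad I(\psi)=\int\varphi_\psi\,d\rho .$$
Let $A_l(\psi)\subset\Omega$ be the cell on which the index $l$ attains the maximum, and let $m_l(\psi)=\rho(A_l(\psi))$.

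We use Kantorovich duality and [14, Theorems 1.1 and 1.3] in the following form. The function $I$ is convex and $C^1$, with gradient $-m(\psi)$. For the law with masses $m_l>0$ at the $x_l$,
$$R(\rho,m)=\min_\psi\{I(\psi)+m\cdot\psi\}.$$
The minimizers are the solutions of $m(\psi)=m$, and for them $\nabla\varphi_\psi$ is the optimal map. Where all cell masses are positive, $I$ is $C^2$, and its Hessian $\Lambda$ satisfies

$$y\cdot\Lambda y=\sum_{i<l}\frac{(y_i-y_l)^2}{|x_i-x_l|}\int_{A_i\cap A_l}\rho\,dS.\tag{A.1}$$

The set $\{(\psi,u,t):u\in A_l(\psi),\ 0\le t\le\rho(u)\}$ is convex. By the Brunn–Minkowski inequality, $m_l^{1/(d+1)}$ is concave where $A_l$ is nonempty. In particular $m_l$ is log-concave on $\mathbb R^k$.

Write $\langle y\rangle=\sum m_ly_l$ and $\operatorname{osc}y=\max y-\min y$. Inequalities between vectors are coordinatewise.

The following lemma is the source of all our estimates. Its proof is a contact-set argument of Alexandrov–Bakelman–Pucci type. Guo, Phong and Sturm [13] obtain related Green function bounds in Kähler geometry. Delalande and Mérigot [10] obtain a spectral gap for transport potentials from the Brascamp–Lieb inequality.

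**LEMMA A.1.** *Suppose that all $m_l=m_l(\psi)$ are positive. Then the kernel of $\Lambda$ consists of the constants. Moreover, for $\tau\ge0$,*

$$\Lambda y\le\tau m\ \Longrightarrow\ \max y-\langle y\rangle\le6b\tau,\tag{A.2}$$

$$\Lambda y=(m_lg_l)_l\ \Longrightarrow\ y\cdot\Lambda y\le6b\langle g^2\rangle.\tag{A.3}$$

PROOF. Suppose $\Lambda y\le m$, and let $\mathcal E(y)=\{l:m_l(\psi-y/2)>0\}$. Log-concavity gives
$$m_l(\psi-y/2)\le m_l\exp\{(\Lambda y)_l/(2m_l)\}\le e^{1/2}m_l .$$
The left sides sum to one, so $m(\mathcal E(y))\ge e^{-1/2}>1/2$.

For $l\in\mathcal E(y)$ and any $i$, take $u\in A_l(\psi-y/2)$ and $u'\in A_i(\psi)$. Adding the inequalities that define these two cells gives

$$y_i-y_l\le2(u-u')\cdot(x_l-x_i)\le2b.\tag{A.4}$$

If $-m\le\Lambda z\le m$, the sets $\mathcal E(z)$ and $\mathcal E(-z)$ intersect, and (A.4) yields $\operatorname{osc}z\le4b$. By scaling, the kernel of $\Lambda$ consists of the constants. By symmetry, its range consists of the vectors with sum zero.

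Return to $\Lambda y\le m$ and write $\mathcal E=\mathcal E(y)$. Put $g=1_{\mathcal E}/m(\mathcal E)-1$, so that $|g|\le1$ and $\langle g\rangle=0$. Solve $\Lambda z=(m_lg_l)_l$. Both $m$ and $m-\Lambda y$ are probability vectors, so
$$\langle gy\rangle=z\cdot\Lambda y=z\cdot m-z\cdot(m-\Lambda y)\le\operatorname{osc}z\le4b .$$
Averaging (A.4) over $l\in\mathcal E$ gives $\max y\le2b+\langle y\rangle+\langle gy\rangle$. This proves (A.2), by scaling.

Finally, let $\Lambda z=\lambda(m_lz_l)_l$ with $\lambda>0$, normalized so that $\max z=\max|z|=1$. Then $\langle z\rangle=0$, and (A.2) gives $1\le6b\lambda$. Hence $\langle(y-\langle y\rangle)^2\rangle\le6b\,y\cdot\Lambda y$ for every $y$. The Cauchy–Schwarz inequality now gives (A.3). ∎

It follows that each positive probability vector $m$ has a unique price vector with $I(\psi)=0$. By the inverse function theorem it is a $C^1$ function of $m$. Along any smooth curve of masses,

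$$\Lambda\dot\psi=-\dot m,\qquad\langle\dot\psi\rangle=0,\qquad R=\langle\psi\rangle,\qquad\dot R=\dot m\cdot\psi.\tag{A.5}$$

All cells are nonempty and $0\in\Omega$, so $\operatorname{osc}\psi\le b$. Since $|R|\le b$, also $|\psi_l|\le2b$. If $\psi'$ is the normalized price vector of $m'$, convexity of $I$ gives $m'\cdot(\psi'-\psi)\le0$. Hence

$$\langle\psi'-\psi\rangle\le(m-m')\cdot(\psi'-\psi).\tag{A.6}$$

PROOF OF (2.1). Suppose first that the $x_l$ are distinct, and let $m=m(\theta)$. With $\mathbf e_j$ the $j$th unit vector, (A.5) gives $\Lambda\partial_j\psi=m_j(m-\mathbf e_j)\le m_jm$. By (A.2), $\partial_j\psi_i\le6bm_j=6b\,\partial_jL$. Thus, for every $\rho$ as above,

$$6bL(\theta)-\psi_i(\theta)\ \text{ is nondecreasing in each coordinate.}\tag{A.7}$$

Fix a direction $g$, and put $\operatorname{var}g=\langle(g-\langle g\rangle)^2\rangle=g\cdot\nabla^2L\,g$. Let
$$\psi^\pm=\psi(\theta\pm tg),\qquad y=\psi^++\psi^--2\psi,\qquad\tau=L(\theta+tg)+L(\theta-tg)-2L(\theta).$$
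Use log-concavity twice, first at the midpoint of $\psi^+$ and $\psi^-$ and then through the tangent plane at $\psi$:

$$\log m_l-\frac\tau2\le\log m_l\Big(\psi+\frac y2\Big)\le\log m_l-\frac{(\Lambda y)_l}{2m_l}.\tag{A.8}$$

So $\Lambda y\le\tau m$, and (A.2) gives $y_i\le\langle y\rangle+6b\tau$. By (A.6), (A.5) and (A.3),
$$\langle y\rangle\le2t^2\,\dot\psi\cdot\Lambda\dot\psi+o(t^2)\le12bt^2\operatorname{var}g+o(t^2).$$
Since $\tau=t^2\operatorname{var}g+o(t^2)$, the continuous function $18bL-\psi_i$ has a nonnegative lower second symmetric derivative at every point, in every direction. It is therefore convex, and by (A.7) it is nondecreasing. Adding $u\cdot x_i$ and maximizing over $i$ proves the first assertion.

By (A.5), $\partial_jR=m_j(\psi_j-\langle\psi\rangle)\le bm_j$. In the direction $g$,
$$\ddot R=\big\langle(g-\langle g\rangle)^2(\psi-\langle\psi\rangle)\big\rangle-\dot\psi\cdot\Lambda\dot\psi\le b\operatorname{var}g .$$
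This proves the second assertion.

If some $x_i$ coincide, merge them. Each merged parameter is the logarithm of a sum of terms $e^{\theta_i}$, so it is convex and nondecreasing in $\theta$, and $L$ is unchanged. Both assertions survive this composition. ∎

PROOF OF (2.2). For a finitely supported measure $\chi$, let $\psi(x;\chi)$ be the normalized price of its atom $x$, computed after rescaling $\chi$ to mass one. By (A.5), this price is the derivative, with respect to the mass at $x$, of the total mass times $R$. With $\chi_t=t\delta_{X_i}+\sum_{j\in S\setminus i}\delta_{X_j}$ we therefore have

$$D_i^S(V_\rho)=\int_0^1\psi(X_i;\chi_t)\,dt.\tag{A.9}$$

Fix $t\in(0,1]$ and $\epsilon\in(0,1)$. Let $m,\psi$ be the masses and prices of $\chi_t$. Let $m^j,\psi^j$ be those of $\chi_t-(1-\epsilon)\delta_{X_j}$, and put $y^j=\psi^j-\psi$. It suffices to prove, for every atom $l$,

$$\sum_{j\in S\setminus i}|y_l^j|\le(6d+32)b.\tag{A.10}$$

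Indeed, (2.2) then follows by integrating in $t$ and letting $\epsilon\to0$, since $R$ is continuous in the masses.

Put $N=|S|-1$. For $N\le1$, (A.10) follows from $|\psi_l|\le2b$, so assume $N\ge2$. Concavity of $m_l^{1/(d+1)}$ gives
$$(\Lambda y^j)_l\le(d+1)m_l\{1-(m_l^j/m_l)^{1/(d+1)}\}.$$
The right side is nonpositive unless $X_j=x_l$. In that case it is at most $(d+1)m_l/\chi_t\{x_l\}$, and there are at most $\chi_t\{x_l\}$ such indices $j$. Therefore $\Lambda\sum_jy^j\le(d+1)m$.

The total variation distance between $m$ and $m^j$ is at most $1/N$, and $\operatorname{osc}y^j\le2b$. So $\langle y^j\rangle\le2b/N$ by (A.6). Now (A.2) yields
$$\sum_jy_l^j\le(6d+8)b .$$
On the other hand, (A.7) gives $y_l^j\ge-6b/(N-1)$, so the negative parts sum to at most $12b$. These two bounds prove (A.10). ∎

PROOF OF (2.3). The first bound follows from (A.9). For the second it suffices to show that the normalized prices of a given $m$ under $\rho_s$ and under $\mu$ differ by at most $Cbs$.

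Let $\psi^s$ be the former, and let $m'$ be the vector of $\mu$-masses of its cells. Then $(1-s)m'\le m\le(1+s)m'$. The vector $\psi^s$ differs from the normalized $\mu$-price of $m'$ by the constant
$$\int\varphi_{\psi^s}\,d\mu=-s\int\varphi_{\psi^s}h\,d\mu,$$
whose modulus is at most $sb$. The functions $6bL$ and $6bL-\psi_i$ are nondecreasing, and each increases by $6bt$ when $t$ is added to every coordinate of $\theta$. Hence
$$|\psi_i(\theta')-\psi_i(\theta)|\le6b\operatorname{osc}(\theta'-\theta).$$
Apply this under $\mu$ with $\theta=\log m$ and $\theta'=\log m'$. ∎

PROOF OF (2.4). Let $m$, $\psi$ and $A_l$ be the masses, prices and cells of $G$ under $\mu$. Put $\beta_l=\int_{A_l}h\,d\mu$, so that $|\beta_l|\le m_l$ and $\sum\beta_l=0$. For $z\in\mathbb R^k$ define $e_z=\varphi_{\psi+z}-\varphi_\psi+z_l$ on $A_l$. Then $e_z\ge0$, and duality gives
$$R(\rho_s,G)-R(\mu,G)-s\int\varphi_Gh\,d\mu=\min_z\Big\{\int e_z(1+sh)\,d\mu-s\beta\cdot z\Big\}.$$
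The right side lies between $(1-s)\gamma(s/(1-s))$ and $(1+s)\gamma(s/(1+s))$, where
$$\gamma(t)=\min_z\Big\{\int e_z\,d\mu-t\beta\cdot z\Big\}=R(\mu,m-t\beta)-R(\mu,m)+t\beta\cdot\psi .$$
It is thus enough to show that $\gamma(t)=at^2+O(bt^3)$ on $[0,1/3]$, with $|a|\le3b$.

Let $\psi(t)$ be the price vector of $m(t)=m-t\beta$, for $|t|<1/2$. By (A.5), $\gamma'(t)=-\beta\cdot\{\psi(t)-\psi(0)\}$. Hence $\gamma(0)=\gamma'(0)=0$, and $|\gamma''(0)|\le6b$ by (A.3).

For small $\epsilon$ put $y=\psi(t+\epsilon)+\psi(t-\epsilon)-2\psi(t)$. Since $|\beta_l|\le2m_l(t)$,
$$\tfrac12\log\{m_l(t+\epsilon)m_l(t-\epsilon)\}\ge\log m_l(t)-4\epsilon^2 .$$
As in (A.8), it follows that $\Lambda y\le8\epsilon^2m(t)$, with $\Lambda$ and the averages now taken at $m(t)$. By (A.2), $\langle|y-\langle y\rangle|\rangle\le96b\epsilon^2$, and so $|\beta\cdot y|\le192b\epsilon^2$. Thus the second differences of $\gamma'$ are bounded by $192b\epsilon^2$. Hence $\gamma''$ is $192b$-Lipschitz, and Taylor's formula completes the proof. ∎

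PROOF OF (2.7). Put $h=-\operatorname{div}J$, so that $T(G)=\int\varphi_Gh\,d\mu$. Suppose that $g(x)=E[h(U)\mid Q_F(U)=x]$ is not a.s. zero. Then there is a 1-Lipschitz function $f$ with $\int f(Q_F)h\,d\mu\ne0$.

Let $G$ be finitely supported in $\operatorname{supp}F$, and define $\beta$ as in the preceding proof. Let $G_t$ have masses $m+t\beta$; it is the image of $(1+th)\mu$ under $Q_G$. Write $f$ also for the vector $(f(x_l))_l$. By (A.5) and the Cauchy–Schwarz inequality,
$$\frac d{dt}T(G_t)\Big|_{t=0}=\beta\cdot\Lambda^{-1}\beta\ge\frac{(f\cdot\beta)^2}{f\cdot\Lambda f}.$$
By (A.1) and the divergence theorem on each cell,
$$|\Omega|\,f\cdot\Lambda f\le\sum_{i<l}|x_i-x_l|\int_{A_i\cap A_l}dS=\int_{\partial\Omega}Q_G\cdot\mathbf n\,dS ,$$
which is bounded uniformly in $G$.

Let $G\to F$ weakly. Then $f\cdot\beta\to\int f(Q_F)h\,d\mu$ and $G_t\to(1+tg)F$. By (1.11), the second derivative of $T(G_t)$ is bounded for small $t$, uniformly in $G$. Hence there is $c_0>0$ such that
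$$T((1+tg)F)-T(F)\ge c_0t-Ct^2$$
for small $t>0$. Normalizing $g$ gives $\sigma(J,F)>0$. ∎
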